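# MICo on a circle: Exact collapse of angular representations for Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MICo loss fits a behavioural distance using the norms of feature vectors and the angles between them, and the angles are meant to encode long-term behaviour. We determine the global minimisers of this non-convex loss when the weight $\beta$ of the angle is small relative to the spread of the rewards. The minimiser is unique up to an orthogonal map and has rank at most two. It arranges the states around a circle in order of immediate reward, up to a small tolerance. The threshold on $\beta$ does not depend on the number of states, the dynamics, the discount factor, the feature dimension or the target network. For two-valued rewards, we find the sharp threshold below which the two reward classes are sent to opposite rays. It covers the default $\beta=0.1$ whenever rewards are $0$ or $1$ and between 32% and 68% of the samples are rewarded.

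## 1 Introduction

Behavioural metrics give a reinforcement learning (RL) agent a direct way to shape its representation: states with similar futures should have nearby features. Castro et al. [2021] made this practical in stochastic environments with the MICo distance, which can be learnt from independently sampled transitions.

A state can have positive MICo distance from itself, so the accompanying loss uses an unusual parametrisation. Squared feature norms stand for self-distances, and $\beta$ times the angle between two features stands for the remainder, the *reduced* MICo distance. Later theory has concentrated on the reduced distance [Castro et al., 2023].

However, the angular term never exceeds $\pi\beta$. This is about $0.31$ at the default setting, while the reduced distance can be as large as the effective horizon. The fit is therefore generally inexact, and it is natural to ask which representation the loss selects. One might expect a compressed copy of the reduced distance, using as many dimensions as are available.

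We show that the minimiser instead collapses exactly.

- **A line.** If the rewards have a sufficiently large gap, all features lie on one line, and the sign of a feature records only which side of the gap its reward is on (Theorem 4.1). The condition is explicit, and it is sharp for two-valued rewards.
- **A plane.** For arbitrary rewards in $[0,1]$ with variance at least $\sigma^2$, all features lie in one plane once $\beta$ is below a threshold depending only on $\sigma$ (Theorem 4.4).
- **A unique limit.** In both regimes, on-policy fitting with a target network converges to a unique representation, up to an orthogonal map (Corollary 5.1). With balanced binary rewards and $\beta=0.1$, it consists of just two vectors, whatever the dynamics.

These results concern global minimisers of the MICo term over unconstrained features. We do not analyse gradient descent, or the interaction with the agent's value loss.

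## 2 Background

**Reinforcement learning.** We consider a Markov decision process (MDP) with finite state space $\mathcal X$, discount factor $\gamma\in(0,1)$, and rewards $r_x$ that depend only on the state. A fixed policy induces a transition matrix $P$, with rows $P_x$, and a value function $V=r+\gamma PV$. We omit the policy from the notation, so $\pi$ is always the circle constant.

States are sampled from a distribution $\xi$ with full support. It need not be stationary unless we say so. Means and covariances are taken under $\xi$, and $\tilde h=h-\mathbb E h$. Functions of two states carry the norm of $L^2(\xi\otimes\xi)$. We identify sets with their indicator functions.

**The MICo distance.** The MICo operator is
$$(TZ)(x,y)=|r_x-r_y|+\gamma\,\mathbb E_{x'\sim P_x,\;y'\sim P_y}[Z(x',y')],$$
where $x'$ and $y'$ are independent. Its unique fixed point $U$ is the MICo distance, and $|V(x)-V(y)|\le U(x,y)$ [Castro et al., 2021]. The reduced distance is $\Pi U(x,y)=U(x,y)-\frac12U(x,x)-\frac12U(y,y)$.

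**The MICo loss.** A *representation* is any map $\phi:\mathcal X\to\mathbb R^M\setminus\{0\}$, where $M\ge2$. Its *rank* is the dimension of the span of its values. Writing $\theta\in[0,\pi]$ for the angle between two vectors, and fixing $\beta>0$, let
$$U_\phi(x,y)=\frac{\|\phi(x)\|^2+\|\phi(y)\|^2}{2}+\beta\,\theta(\phi(x),\phi(y)).$$
Given a target representation $\bar\phi$, the MICo loss is
$$\mathcal L(\phi;\bar\phi)=\mathbb E\Big[\big(|r_x-r_y|+\gamma U_{\bar\phi}(x',y')-U_\phi(x,y)\big)^2\Big],$$
where $(x,x')$ and $(y,y')$ are independent transitions started from $\xi$. Up to a term not involving $\phi$, this equals $\|TU_{\bar\phi}-U_\phi\|^2$. Throughout, we write
$$b=\pi\beta .$$

## 3 A convex relaxation of the MICo loss

Fix a target $\bar\phi$ and put $D=TU_{\bar\phi}$, which is non-negative. Three properties of the loss lead to a convex problem.

(i) **Norms absorb additive terms.** Call $a^\oplus(x,y)=\frac12(a(x)+a(y))$ an *additive* function. For a symmetric function $Z$ with row means $Z(x,\xi)$ and overall mean $Z(\xi,\xi)$, let
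$$\mathcal CZ(x,y)=-\tfrac12\big(Z(x,y)-Z(x,\xi)-Z(y,\xi)+Z(\xi,\xi)\big).$$
The map $\mathcal C$ annihilates additive functions. The function $\mathcal CZ$ has zero row means, so it is orthogonal to additive functions. This gives the orthogonal decomposition
$$Z=a^\oplus-2\,\mathcal CZ,\qquad a(x)=Z(x,x)+2\,\mathcal CZ(x,x)=2Z(x,\xi)-Z(\xi,\xi).\tag{1}$$

(ii) **Angles are mixtures of cuts.** For $h:\mathcal X\to[0,1]$, let $\delta_h(x,y)=h(x)+h(y)-2h(x)h(y)$. Then $\mathcal C\delta_h=\tilde h\otimes\tilde h$. For a set $B$, the function $\delta_B$ indicates the pairs that $B$ separates.

A uniformly random hyperplane through the origin separates two vectors with probability $\theta/\pi$ [Goemans and Williamson, 1995]. Hence each representation has a distribution $\nu_\phi$ on subsets of $\mathcal X$ such that
$$\beta\,\theta(\phi(x),\phi(y))=b\,\mathbb E_{B\sim\nu_\phi}\delta_B(x,y).$$

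(iii) **The target has the same form.** We have $|r_x-r_y|=\int\delta_{\{r>t\}}(x,y)\,dt$. Independence of the successors gives $\mathbb E\,\delta_C(x',y')=\delta_{PC}(x,y)$ for every set $C$. Therefore
$$\mathcal CD=G+\gamma b\,\mathbb E_{C\sim\nu_{\bar\phi}}\big[\widetilde{PC}\otimes\widetilde{PC}\big],\qquad G=\int\widetilde{\{r>t\}}\otimes\widetilde{\{r>t\}}\,dt .$$

By (ii), every $U_\phi$ belongs to the closed convex set
$$\mathcal K=\big\{a^\oplus+b\,\mathbb E_{B\sim\nu}\delta_B:\ a\in\mathbb R^{\mathcal X},\ \nu\text{ a distribution on subsets of }\mathcal X\big\}.$$
We say that the relaxation is *exact* if the projection of $D$ onto $\mathcal K$ equals $U_\phi$ for some representation $\phi$.

For a distribution $\nu$, define the residual and the score of a set by
$$W_\nu=\mathcal CD-b\,\mathbb E_{C\sim\nu}[\tilde C\otimes\tilde C],\qquad S_\nu(B)=\sum_{x,y\in B}\xi_x\xi_yW_\nu(x,y).$$
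Writing $\Gamma(B)=\int\operatorname{Cov}(B,\{r>t\})^2\,dt$, we have
$$S_\nu(B)=\Gamma(B)+\gamma b\,\mathbb E_{C\sim\nu_{\bar\phi}}\operatorname{Cov}(B,PC)^2-b\,\mathbb E_{C\sim\nu}\operatorname{Cov}(B,C)^2.\tag{2}$$
In particular, for every target and every $\nu$,
$$|W_\nu(x,y)-G(x,y)|\le2b,\qquad |S_\nu(B)-\Gamma(B)|\le b/16.\tag{3}$$

**Lemma 3.1 (Cut relaxation).**

1. For fixed $\nu$, the minimum of $\|D-a^\oplus-b\,\mathbb E_\nu\delta_B\|^2$ over $a$ is $4\|W_\nu\|^2$. It is attained at $a_\nu(x)=D(x,x)+2W_\nu(x,x)$, which is at least $2W_\nu(x,x)$.
2. A distribution $\nu$ minimises $\|W_\nu\|$ if and only if it is supported on maximisers of $S_\nu$.
3. Suppose the relaxation is exact, with projection $U_{\phi^\circ}$. Then for every $\phi$,
$$\mathcal L(\phi;\bar\phi)-\mathcal L(\phi^\circ;\bar\phi)\ge\|U_\phi-U_{\phi^\circ}\|^2,\tag{4}$$
and $\phi^\circ$ is the unique minimiser up to an orthogonal map.

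*Proof.* The first claim is (1) applied to $D-b\,\mathbb E_\nu\delta_B$, using $\delta_B(x,x)=0$.

The function $\|W_\nu\|^2$ is convex in $\nu$. Its derivative towards the point mass at $B$ is $-2b\,(S_\nu(B)-\mathbb E_\nu S_\nu)$, which gives the second claim.

Inequality (4) is the Pythagorean inequality for projection onto a convex set. Finally, $U_\phi$ determines all norms and angles of $\phi$, and hence its Gram matrix. $\square$

## 4 The minimisers of the MICo loss

A general mixture of cuts does not arise from angles in any dimension. We now show that, for small $\beta$, the optimal mixture arises from angles in dimension at most two.

### 4.1 Collapse onto a line

For $0<p\le\frac12$, define
$$\Lambda(p)=\max_{p\le m\le1-p}\lambda_p(m),\qquad \lambda_p(m)=\frac{(1-m)^2(m+p)}{p^2(2-p-m)} .$$
Then $\Lambda(p)\ge\lambda_p(p)=(1-p)/p\ge1$. For $m\ge p$, the logarithmic derivative of $\lambda_p$ is at most $\frac1{2p}-\frac3{2(1-p)}$. Hence $\Lambda(p)=(1-p)/p$ when $p\ge\frac14$.

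**Theorem 4.1 (Rank one).** Let $A\subset\mathcal X$ have mass $p\in(0,\frac12]$. Suppose the rewards in $A$ lie all above, or all below, those outside $A$, with a gap $\Delta>0$. Put $\omega=\max r-\min r-\Delta$, and suppose
$$b+\Lambda(p)\,(\gamma b+\omega)\le\Delta.\tag{5}$$
Then the relaxation is exact for every target. Every minimiser of the MICo loss maps $A$ into one ray and its complement into the opposite ray.

For rewards in $\{0,1\}$ and $p\ge\frac14$, condition (5) reads $\pi\beta\le p/(p+\gamma(1-p))$. At $\beta=0.1$, it holds for every $\gamma$ as soon as $p\ge0.315$.

Informally, the norms take up the average of the target, and this overshoots the target on pairs with equal reward. The best angle for such pairs would be negative, so it is set to zero. The proof rests on the following inequality.

**Lemma 4.2.** Let $\xi(A)=p\in(0,\frac12]$. For every set $B$ and every $h:\mathcal X\to[0,1]$,
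$$\operatorname{Cov}(B,h)^2-\operatorname{Cov}(A,h)^2\le\Lambda(p)\big(\operatorname{Var}(A)^2-\operatorname{Cov}(A,B)^2\big).$$

*Proof.* Complementing $B$ if necessary, assume $c=\operatorname{Cov}(A,B)\ge0$. Let $m=\xi(B)$, $v_A=p(1-p)$, $v_B=m(1-m)$ and $v=\max(v_A,v_B)$. We have
$$c\le\min\{m(1-p),\,(1-m)p\}\le v_A .$$
If $c=v_A$, then $B=A$ and there is nothing to prove. Otherwise $\zeta=c/v$ satisfies $\zeta<1$ and $\zeta\le\min\{m/p,\,(1-m)/(1-p)\}$.

The function $k=\tilde B-\zeta\tilde A$ is therefore non-negative on $B$ and non-positive elsewhere. It has mean zero, so
$$|\mathbb E[kh]|\le\mathbb E[kB]=v_B-\zeta c\le v(1-\zeta^2).$$
Put $s=\operatorname{Cov}(B,h)$ and $t=\operatorname{Cov}(A,h)$, so that $\mathbb E[kh]=s-\zeta t$. The identity $(1-\zeta^2)(s^2-t^2)=(s-\zeta t)^2-(t-\zeta s)^2$ gives
$$s^2-t^2\le v^2(1-\zeta^2)=v^2-c^2 .$$

If $v=v_A$, we are done because $\Lambda(p)\ge1$. Otherwise $p<m<1-p$. The ratio $(v_B^2-c^2)/(v_A^2-c^2)$ is then increasing in $c$, and at the largest possible value $c=p(1-m)$ it equals $\lambda_p(m)$. $\square$

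*Proof of Theorem 4.1.* Let $\nu$ be the point mass at $A$. For $t$ in the gap, the set $\{r>t\}$ is $A$ or its complement. Thus
$$W_\nu=(\Delta-b)\,\tilde A\otimes\tilde A+\int\tilde h\otimes\tilde h\,d\rho(h),$$
where $\rho$ is a measure of total mass $\gamma b+\omega$ on functions with values in $[0,1]$. Lemma 4.2 and (5) give
$$S_\nu(B)-S_\nu(A)\le\big(\Lambda(p)(\gamma b+\omega)-(\Delta-b)\big)\big(\operatorname{Var}(A)^2-\operatorname{Cov}(A,B)^2\big)\le0 .$$
By Lemma 3.1, $\nu$ is optimal, and $a_\nu(x)\ge2(\Delta-b)p^2>0$. The projection is therefore realised by $\phi(x)=\pm\sqrt{a_\nu(x)}\,e$, where $e$ is a unit vector and the sign is positive exactly on $A$. $\square$

**Proposition 4.3 (Sharpness).** Let $0<p\le\frac12$, and suppose $b(1+\gamma\Lambda(p))>\Delta>0$. There is a three-state MDP with rewards $r=\Delta\cdot A$ and $\xi(A)=p$, together with a target, for which no minimiser has the form in Theorem 4.1.

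*Proof.* By continuity, choose $m\in(p,1)$ with $b(1+\gamma\lambda_p(m))>\Delta$. Take absorbing states $1,2,3$ with masses $p$, $m-p$ and $1-m$. Let $A=\{1\}$ and $B=\{1,2\}$. Let $\bar\phi$ equal $Re$ on $B$ and $-Re$ elsewhere, with $R$ large.

For the point mass $\nu$ at $A$, equation (2) gives
$$S_\nu(B)-S_\nu(A)=\big(\gamma b\lambda_p(m)-(\Delta-b)\big)\big(\operatorname{Var}(A)^2-\operatorname{Cov}(A,B)^2\big)>0 .$$
Moving a small weight $\varepsilon$ from $A$ to $B$ therefore reduces $\|W_\nu\|$. The new mixture is realised by the planar directions $0$, $(1-\varepsilon)\pi$ and $\pi$. Its optimal squared norms are positive for large $R$, because $D(x,x)=\gamma R^2$ and the residual does not depend on $R$. This representation has smaller loss than every representation of the form in Theorem 4.1. $\square$

### 4.2 Collapse onto a plane

Without a gap in the rewards, many cuts can have almost the same score, and their number can grow with $|\mathcal X|$. The optimal $\nu$ may then mix many cuts. Nevertheless, they always fit on a single circle.

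**Theorem 4.4 (Rank two).** For all $\sigma,\eta>0$ there is a $\beta_0(\sigma,\eta)>0$ with the following property. Suppose the rewards lie in $[0,1]$, $\operatorname{Var}(r)\ge\sigma^2$ and $\beta\le\beta_0$. Then the relaxation is exact for every target. Up to an orthogonal map, the unique minimiser of the MICo loss is
$$\phi(x)=\sqrt{a(x)}\,(\cos\alpha_x,\ \sin\alpha_x,\ 0,\dots,0),$$
where $a(x)\ge\sigma^4$, $\alpha_x\in[0,2\pi]$, and $\alpha_x\le\alpha_y$ whenever $r_y\ge r_x+\eta$.

Multiplying the rewards and $\beta$ by $c$, and all features by $\sqrt c$, only rescales the loss. The theorem therefore also applies at $\beta=0.1$ to any non-constant reward function multiplied by a large enough constant.

The proof has two ingredients. The first is a condition under which optimal cuts cannot cross. Fix an optimal $\nu$, and write $W=W_\nu$ and $S=S_\nu$.

**Definition 4.5.** A *height function* for a set $B$ is a map $\ell:\mathcal X\to\{0,1,2\}$ such that $B$ separates $x$ and $y$ exactly when $\ell(x)-\ell(y)$ is odd, and:

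- (H1) if $\ell(x)>\ell(y)$ and $r_x\le r_y$, then $W(x,y)>0$;
- (H2) if $|\ell(x)-\ell(y)|=2$, then $W(x,y)<0$.

**Lemma 4.6 (Uncrossing).** Suppose every maximiser $B$ of $S$ has a height function $\ell_B$. Put $\alpha_x=\pi\,\mathbb E_{B\sim\nu}\ell_B(x)$. Then the angle between the planar directions $\alpha_x$ and $\alpha_y$ is $\pi\,\mathbb E_\nu\delta_B(x,y)$.

*Proof.* Let $\ell,\ell'$ be the height functions of two maximisers, and put $d=\ell-\ell'$. We claim that $\max d-\min d\le1$.

Consider any pair with $d(x)-d(y)\ge2$. Put $i=\ell(x)-\ell(y)$ and $j=\ell'(y)-\ell'(x)$, so that $i,j\le2$ and $i+j\ge2$. There are two cases.

- If $i,j\ge1$, then (H1) applies to one of $\ell,\ell'$ and gives $W(x,y)>0$. By (H2), $i=j=1$.
- Otherwise $\{i,j\}=\{0,2\}$, and (H2) gives $W(x,y)<0$.

With $s=(-1)^\ell$, both cases yield
$$d(x)-d(y)=2\quad\text{and}\quad s(x)s(y)W(x,y)<0.\tag{6}$$

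If the claim fails, it follows that $\max d-\min d=2$. Let $X_+$ and $X_-$ be the sets where $d$ is largest and smallest. Let $s^+$, $s^-$ and $s^{+-}$ be obtained by reversing the sign of $s$ on $X_+$, on $X_-$, and on both. Then $s^{+-}=\pm(-1)^{\ell'}$.

For a sign vector $t$, put $J(t)=\sum_{x,y}\xi_x\xi_yt(x)t(y)W(x,y)$. Since $W$ has zero row means, $J(t)=4S(\{t=1\})=4S(\{t=-1\})$. So $s$ and $s^{+-}$ both maximise $J$. However, by (6),
$$J(s^+)+J(s^-)-J(s)-J(s^{+-})=-8\sum_{x\in X_+,\,y\in X_-}\xi_x\xi_y\,s(x)s(y)W(x,y)>0 .$$
This contradiction proves the claim.

For fixed $x,y$, the claim says that the integer $\ell_B(x)-\ell_B(y)$ takes at most two consecutive values as $B$ ranges over the support of $\nu$. The probability that such an integer is odd equals the distance from its mean to $2\mathbb Z$. Hence $\pi\,\mathbb E_\nu\delta_B(x,y)$ is the distance from $\alpha_x-\alpha_y$ to $2\pi\mathbb Z$, as required. $\square$

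The second ingredient describes the best cuts when only the reward term $\Gamma$ is present. Let $\mu$ be a distribution on $[0,1]$ with positive variance, distribution function $F$ and quantile function $Q$. For $s\in[0,1]$, define $\psi(s)\in L^2[0,1]$ and a kernel $G_\mu$ by
$$\psi(s)(t)=F(t)-\mathbf 1\{s\le t\},\qquad G_\mu(s,s')=\langle\psi(s),\psi(s')\rangle .$$
If $\mu$ is the reward distribution under $\xi$, then $G(x,y)=G_\mu(r_x,r_y)$.

For $s\le s'$, direct integration gives
$$G_\mu(s,s')=\int_0^1F^2-\int_s^1F+\int_{s'}^1(1-F).\tag{7}$$
Thus $G_\mu$ is continuous, and it does not increase as $s$ and $s'$ move apart. If $R\sim\mu$ has median $m$, we also have
$$G_\mu(s,s)\ge\int_0^1\min(F,1-F)^2\ge\big(\mathbb E|R-m|\big)^2\ge\operatorname{Var}(R)^2.\tag{8}$$

A *split* is a measurable function $f:[0,1]\to[0,1]$ of the quantile. With $q=\int_0^1f$, put
$$H_f(u)=\int_0^u(q-f),\qquad z_f=\int_0^1f(u)\,\psi(Q(u))\,du=H_f\circ F .$$

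**Proposition 4.7 (Best splits).** Suppose $f$ maximises $\|z_f\|$ among all splits, and let $g(s)=\langle z_f,\psi(s)\rangle$. Then $g$ has one or two zeros in $[0,1]$. They are interior, and $g$ changes sign at each. If there are two zeros $\tau_1<\tau_2$, then $G_\mu(\tau_1,\tau_2)<0$.

*Proof.* See Appendix A. $\square$

*Proof of Theorem 4.4.* We first require $\pi\beta_0\le\sigma^4/4$. By (3) and (8), $W(x,x)\ge\sigma^4/2$, and so $a_\nu(x)\ge\sigma^4$.

By Lemmas 3.1 and 4.6, it suffices to prove the following for small $\beta_0$: every maximiser of $S$ has a height function with $\ell(x)\le\ell(y)$ whenever $r_y\ge r_x+\eta$.

Suppose this fails. Then there is a sequence of instances with $b_n\to0$, and maximisers $B_n$ with no such height function. The state spaces, dynamics, discount factors and targets may all vary with $n$.

*Passing to a limit.* Along a subsequence, the reward distributions $\mu_n$ converge weakly to some $\mu$ with variance at least $\sigma^2$. Then $F_n\to F$ in $L^2$, so $\psi_n\to\psi$ uniformly in $s$. By (3),
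$$\max_{x,y}|W_n(x,y)-G_\mu(r_x,r_y)|\to0.\tag{9}$$

In the $n$th instance, order the states by reward, and give them consecutive subintervals of $[0,1]$ with lengths $\xi_x$. Each set $B$ becomes a split $f$ with $\Gamma(B)=\|z^n_f\|^2$, where $z^n_f=H_f\circ F_n$. Let $f_n$ be the split of $B_n$.

For any split $f'$, the vector $z^n_{f'}$ is a convex combination of the vectors that arise from sets. By (3) and the optimality of $B_n$,
$$\|z^n_{f'}\|^2\le\max_B\Gamma(B)\le\|z^n_{f_n}\|^2+b_n/8 .$$
Along a further subsequence, $f_n$ converges weakly in $L^2$ to a split $f$. The functions $H_{f_n}$ are 1-Lipschitz and converge pointwise to $H_f$, so they converge uniformly. Hence $z^n_{f_n}\to z_f$. Also $z^n_{f'}\to z_{f'}$ for each fixed $f'$. Therefore $f$ is a best split for $\mu$. Let $g$ be as in Proposition 4.7.

*Locating $B_n$.* Put $w_n(x)=\sum_{y\in B_n}\xi_yW_n(x,y)$. Adding a state $x$ to $B_n$ changes the score by $2\xi_xw_n(x)+\xi_x^2W_n(x,x)$. Removing a state changes it by $-2\xi_xw_n(x)+\xi_x^2W_n(x,x)$. Neither change can be positive, and $W_n(x,x)>0$, so $B_n=\{w_n>0\}$.

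By (3), $w_n(x)$ is within $2b_n$ of $\langle z^n_{f_n},\psi_n(r_x)\rangle$. Thus
$$\max_x|w_n(x)-g(r_x)|\to0.\tag{10}$$

*Constructing the heights.* Surround each zero $\tau_i$ of $g$ by a window $I_i=[\tau_i-\varepsilon,\tau_i+\varepsilon]$. By (8) and Proposition 4.7, we can choose $\varepsilon<\eta/2$ so that:

- the windows are disjoint and lie in $[0,1]$;
- $G_\mu>0$ on each $I_i\times I_i$;
- if there are two zeros, $G_\mu(\tau_1+\varepsilon,\tau_2-\varepsilon)<0$.

Outside the windows, $|g|$ is bounded away from zero. By (10), for large $n$, a state with reward outside the windows belongs to $B_n$ exactly when $g(r_x)>0$. For such a state, let $\ell(x)$ be the number of zeros below $r_x$. Since $g$ changes sign at each zero, the parity of $\ell(x)$ determines membership of $B_n$. For $r_x\in I_i$, choose $\ell(x)\in\{i-1,i\}$ to obey the same parity rule.

If $\ell(x)>\ell(y)$ and $r_x\le r_y$, then both rewards lie in the same window. This gives $r_y<r_x+\eta$, and by (9) it gives (H1) for large $n$.

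If $\ell(x)=0$ and $\ell(y)=2$, then $r_x\le\tau_1+\varepsilon$ and $r_y\ge\tau_2-\varepsilon$. By (7) and (9), (H2) holds for large $n$.

So $B_n$ has a height function of the required kind, a contradiction. $\square$

**Example 4.8 (Rank two occurs).** Take three equally likely states with rewards $0,\frac12,1$, and let $P_x=\xi$ for every $x$. Then $\mathcal CD=G$ for every target. Let $\nu$ be uniform on the two extreme singletons, so that $W_\nu=(1-b)G$. These singletons have $\Gamma=5/162$, while the middle one has $\Gamma=2/162$. For every $b<1$, Lemma 3.1 shows that the optimal directions are $0$, $\pi/2$ and $\pi$.

**Remark 4.9 (Finite batches).** The proofs of Theorems 4.1 and 4.4 use the dynamics only through the facts that $PC$ takes values in $[0,1]$ and $D\ge0$. They therefore apply to the empirical loss over all ordered pairs in a batch of transitions with distinct initial states. In that case the observed rewards may be random and may depend on actions.

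## 5 The learnt representation

So far the target has been arbitrary. We now refresh it after each fit. Call $\phi$ *self-consistent* if it minimises $\mathcal L(\cdot\,;\phi)$. Throughout this section, $\xi$ is stationary for $P$.

**Corollary 5.1.** Under the hypotheses of Theorem 4.1 or Theorem 4.4, there is a self-consistent representation $\phi_\infty$, unique up to an orthogonal map, and it has the form given there. If $\phi_0$ is arbitrary and $\phi_{k+1}$ minimises $\mathcal L(\cdot\,;\phi_k)$, then
$$\|U_{\phi_k}-U_{\phi_\infty}\|\le\gamma^k\|U_{\phi_0}-U_{\phi_\infty}\| .$$

*Proof.* By exactness, $U_{\phi_{k+1}}$ is the projection of $TU_{\phi_k}$ onto $\mathcal K$. We follow the argument of Tsitsiklis and Van Roy [1997]. Since $\xi\otimes\xi$ is stationary for the pair chain, Jensen's inequality shows that $T$ is a $\gamma$-contraction. Projection onto a convex set is non-expansive. The composition therefore has a unique fixed point, and the iterates converge to it at rate $\gamma$.

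The squared norms $U_{\phi_k}(x,x)$ converge. For $k\ge1$, they are bounded below by $2(\Delta-b)p^2$ or by $\sigma^4$. Hence a subsequence of $(\phi_k)$ converges to a representation that realises the fixed point, and this representation is self-consistent. Conversely, by exactness, every self-consistent representation realises the fixed point. $\square$

Information about the future can survive in the norms. For binary rewards we can identify it, with no restriction on $\beta$ or on the frequency of rewards.

**Proposition 5.2.** Let the rewards lie in $\{0,1\}$ and have mean $\bar r$. For every $\beta>0$, every self-consistent representation satisfies
$$\tfrac12\|\phi(x)\|^2=(1-2\bar r)\,V(x)+\frac{\bar r^2}{1-\gamma}-b\,\mathbb E_{B\sim\nu_\phi}\big[\tilde B(x)^2\big].$$
The last term has absolute value at most $\pi\beta$.

*Proof.* The squared norms range over an open set, so optimality makes $TU_\phi-U_\phi$ orthogonal to additive functions. Its row means therefore vanish. By stationarity, $w(x)=U_\phi(x,\xi)$ satisfies
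$$w=\bar r+(1-2\bar r)\,r+\gamma Pw .$$
Hence $w=(1-2\bar r)V+\bar r/(1-\gamma)$, and $\mathbb Ew=2\bar r(1-\bar r)/(1-\gamma)$. Now apply (1) to $Z=U_\phi$. $\square$

When rewards are rare, the norms thus carry a rescaled copy of the value function. When they are balanced, the coefficient of $V$ vanishes.

**Corollary 5.3.** Let the rewards lie in $\{0,1\}$ with $\bar r=\frac12$, and suppose $\pi\beta(1+\gamma)\le1$, as holds at $\beta=0.1$. For any dynamics, the self-consistent representations are exactly
$$\phi(x)=(2r_x-1)\sqrt{\frac1{2(1-\gamma)}-\frac{\pi\beta}2}\;e,\qquad\|e\|=1 .$$

*Proof.* Combine Theorem 4.1, Corollary 5.1 and Proposition 5.2, using $\Lambda(\frac12)=1$ and $\tilde A^2=\frac14$. $\square$

For example, take a deterministic cycle of length $2N$ with $N$ consecutive rewarded states. The first and last unrewarded states receive the same feature vector. Yet the difference of their values tends to $\gamma/(1-\gamma)$ as $N$ grows. Since the chain is deterministic, $\Pi U=U$, so their reduced MICo distance is at least this difference.

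**Remark 5.4 (The Huber loss).** The experiments of Castro et al. [2021] replace the square by the Huber loss. At the representation in Corollary 5.3, each sampled residual equals
$$(1-b)\big(\delta_A(x,y)-\tfrac12\big)+\gamma b\big(\delta_A(x',y')-\tfrac12\big),$$
which has absolute value at most $\frac12$. The Huber loss with threshold $1$ is convex on $\mathcal K$, and near this point it is proportional to the squared loss. The same representation is therefore self-consistent for the Huber loss.

## 6 Related Work

The MICo distance and loss are due to Castro et al. [2021], building on bisimulation metrics [Ferns et al., 2004]. Castro et al. [2023] proved that $\Pi U$ is a squared Hilbert space distance with low-distortion Euclidean embeddings. Their results describe the intended distance, whereas ours describe what the angular loss produces.

Collapse in behavioural metric learning has been discussed before. Kemertas and Aumentado-Armstrong [2021] show that bisimulation embeddings can shrink towards a point when rewards are uninformative. The collapse here occurs in the opposite regime, when rewards are widely spread. Closest to our question, Zang et al. [2022] argue that non-zero self-distances may let MICo merge states with different values. Theorem 4.1 gives a sharp condition under which such merging is forced at the optimum. Roh et al. [2026] argue that fixed latent distances are too restrictive and propose an adaptive one. Luo et al. [2025] find empirically that metric losses give only a marginal denoising benefit in isolation. To our knowledge, none of these works determines the minimisers of the MICo loss or bounds their rank.

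Several of our tools are classical. The relation between angles and cuts is from Goemans and Williamson [1995]. Nesterov [1998] used it to rewrite quadratic optimisation over signs as a linear objective in the angles. The map $\mathcal C$ is the double centring of classical scaling, and $\Gamma$ is a multiple of a squared distance covariance [Székely et al., 2007]. Lemma 4.6 adapts the exchange argument used to show that ground states do not cross [Aubry and Le Daeron, 1983]. Great circles also appear among configurations that maximise sums of geodesic distances [Bilyk et al., 2018]. Treating features as free variables is standard in the study of neural collapse [Zhou et al., 2022].

## 7 Conclusion

When $\beta$ is small relative to the spread of the rewards, the MICo loss has an exact convex relaxation and a minimiser of rank at most two. The cause lies in the parametrisation. Since $\Pi U$ is a squared Euclidean distance, a separate self-distance output together with squared distances between features can represent $U$ exactly.

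Several questions remain. The threshold in Theorem 4.4 comes from compactness, and we have no explicit value for it. At $\beta=0.1$, our explicit collapse condition does not cover sparse unit rewards, which are typical of Atari games. For binary rewards of that kind, we describe only the norms. Finally, inequality (4) controls approximate minimisers for any architecture, but a trained agent may stay far from the minimiser because of its value loss. Our results therefore do not contradict the reported performance gains. They show that, in the regimes covered, those gains cannot be explained by the optimum of the loss encoding the reduced distance in its angles.

## Appendix A: Proof of Proposition 4.7

**Step 1: a best split is a function of the reward.** For any split $f'$, optimality of $f$ gives
$$0\ge\|z_{f'}\|^2-\|z_f\|^2=2\int_0^1(f'-f)\,(g\circ Q)+\|z_{f'}-z_f\|^2 .$$
Let $f'$ be $1$ where $g\circ Q>0$, be $0$ where $g\circ Q<0$, and be arbitrary on $N=\{g\circ Q=0\}$. Both terms on the right are then non-negative, so both vanish.

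The first term shows that $f=f'$ almost everywhere outside $N$. The second shows that $z_{f'}$ does not depend on the values of $f'$ on $N$. Hence $\psi\circ Q$ integrates to zero on every measurable subset of $N$. By (8), $\psi$ never vanishes, so $N$ is null. We conclude that
$$g\circ Q\ne0\quad\text{and}\quad f=\mathbf 1\{g\circ Q>0\}\qquad\text{almost everywhere.}\tag{11}$$
Since $\int_0^1g\circ Q=0$, it follows that $0<q<1$.

**Step 2: up to complement, a best split consists of one or two tails.** Replacing $f$ by $1-f$ changes only the sign of $g$, so assume $q\le\frac12$. The function $H=H_f$ vanishes at $0$ and $1$, and its slope lies in $[-(1-q),q]$. Hence
$$|H(u)|\le(1-q)\min(u,1-u).\tag{12}$$

We claim there is a point $u_0\in[0,1]$ such that
$$|H(u)|\le q\,|u-u_0|\qquad\text{for all }u.\tag{13}$$
If $q=\frac12$, take $u_0=0$. Otherwise let $u_0$ minimise $\Phi(u)=\int_0^u\operatorname{sgn}H$. Fix $u$ and put $d=|H(u)|/q$. Recall that the slope of $H$ is at most $q$.

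- If $H(u)<0$, then $H<0$ on $[u,u+d)$. So $u+d\le1$ and $\Phi(u+d)=\Phi(u)-d$.
- If $H(u)>0$, then $H>0$ on $(u-d,u]$. So $u-d\ge0$ and $\Phi(u-d)=\Phi(u)-d$.

In either case $d\le\Phi(u)-\Phi(u_0)\le|u-u_0|$, which proves (13).

Put $q_1=qu_0$ and $q_2=q(1-u_0)$, and let $f_0$ be the indicator of $[0,q_1]\cup[1-q_2,1]$. Then
$$H_{f_0}(u)=\begin{cases}-(1-q)\,u,&u\le q_1,\\ q\,(u-u_0),&q_1\le u\le1-q_2,\\ (1-q)(1-u),&u\ge1-q_2.\end{cases}\tag{14}$$
By (12) and (13), $|H|\le|H_{f_0}|$ everywhere. So $f_0$ is also a best split, and $|H|\circ F=|H_{f_0}|\circ F$ almost everywhere. By right-continuity of $F$ and continuity of $H$ and $H_{f_0}$, we have $|H|=|H_{f_0}|$ on the closure of $F(\mathbb R)$.

A point of $[0,1]$ outside this closure lies in an open interval on which $Q$ is constant. By Step 1 applied to $f_0$, the split $f_0$ cannot jump inside such an interval. Hence $q_1$ and $1-q_2$ belong to the closure, and
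$$|H(q_1)|=(1-q)q_1,\qquad|H(1-q_2)|=(1-q)q_2 .$$

Suppose $q<\frac12$. Since $H(q_1)\le qq_1$, the first equality forces $H(q_1)=-(1-q)q_1$, which means that $f=1$ almost everywhere on $[0,q_1]$. Since $H(1-q_2)\ge-qq_2$, the second likewise forces $f=1$ almost everywhere on $[1-q_2,1]$. These intervals use all the mass $q$, so $f=f_0$.

If $q=\frac12$, the second equality reads $|H(\frac12)|=\frac14$, which forces $f=f_0$ or $f=1-f_0$. We may therefore assume $f=f_0$ in all cases.

**Step 3: the zeros of $g$.** For $s<s'$, the definition of $\psi$ gives
$$g(s')-g(s)=\int_s^{s'}H(F(t))\,dt .$$
By (14), $H$ is negative on $(0,u_0)$ and positive on $(u_0,1)$. Thus $g$ is successively constant, strictly decreasing, constant, strictly increasing and constant, where some stretches may be empty. Its values on the constant stretches are $g(0)$, $\min g$ and $g(1)$.

If $u_0\in\{0,1\}$, then $g$ is monotone, and by (11) it takes both signs. It therefore has exactly one zero, at which it changes sign.

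If $0<u_0<1$, then (11) shows that $g$ takes the signs $+,-,+$ in that order. So $g(0)>0$, $\min g<0$ and $g(1)>0$. There are exactly two zeros $\tau_1<\tau_2$, and $g$ changes sign at each. By (11), neither zero is an atom of $\mu$, and $F(\tau_1)=q_1$ and $F(\tau_2)=1-q_2$. Formula (14) now gives
$$z_f+(1-q)\,\psi(\tau_2)=(F-q_1)\,\mathbf 1_{[\tau_1,\tau_2)} .$$
Taking the inner product with $\psi(\tau_1)$, and using $g(\tau_1)=0$, we obtain
$$(1-q)\,G_\mu(\tau_1,\tau_2)=-\int_{\tau_1}^{\tau_2}\big(1-F(t)\big)\big(F(t)-q_1\big)\,dt .$$
The integrand is non-negative, and it tends to $q_2(1-q)>0$ as $t\uparrow\tau_2$. Hence $G_\mu(\tau_1,\tau_2)<0$. $\square$
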